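\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\begin{center}
{\large\bf Fast Marginal Likelihood Maximization Converges Linearly for Almost All Data, but Its Greedy Form Can Converge to a Saddle Point}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{3mm}

\noindent{\bf Abstract:}
Sparse Bayesian learning selects features by maximizing a nonconcave marginal likelihood. A standard solver is the coordinate method of Tipping and Faul, which is commonly said to reach a local maximum. We examine this claim for fixed noise variance. For every dictionary, the iterates converge under cyclic, greedy and randomized coordinate selection, and for almost every response they converge linearly. For greedy selection the claim is false: on an open set of problems, the method started from the empty model converges to a nondegenerate saddle point. For randomized selection it is true: on almost every problem, the limit is a strict local maximum with probability one.

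\section{Introduction}
Sparse Bayesian learning (SBL) \cite{tipping,wipfrao} is built on the linear model
\[
y=\Phi w+\xi,
\]
in which $y\in\R^n$ is observed, the dictionary $\Phi\in\R^{n\times p}$ has nonzero columns $\phi_1,\dots,\phi_p$, and $\xi$ is white Gaussian noise. We keep the noise variance fixed and scale it to one. The weights have independent priors $w_i\sim N(0,\gamma_i)$, whose variances are chosen to maximize the marginal likelihood of $y$. This is the nonconvex problem
\begin{equation}\label{sbl}
\min_{\gamma\ge0}\ L(\gamma)=\log\det C+y^TC^{-1}y,\qquad C=C(\gamma)=I+\sum_{i=1}^p\gamma_i\phi_i\phi_i^T.
\end{equation}
Columns with $\gamma_i=0$ drop out of the model. For a kernel dictionary one obtains the relevance vector machine.

Solvers for \eqref{sbl} include EM and MacKay's updates \cite{tipping}, reweighted $\ell_1$ minimization \cite{wipfnag} and more recent surrogate methods \cite{yu,ollila}. Faul and Tipping \cite{faul} found that $L$ can be minimized in closed form in any one variable. The resulting \emph{fast marginal likelihood} (FML) algorithm \cite{tf} starts from an empty model and adds, re-estimates or deletes one column at a time. It is widely used, for instance in Bayesian compressive sensing \cite{ji}. Ament and Gomes \cite{ament} related a variant of it to stepwise regression as the noise variance vanishes.

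Less is known about where the iterates go. The general theory of coordinate descent \cite{tseng} shows that cluster points of the cyclic method are stationary, but gives neither a rate nor local optimality. It was argued in \cite{faul} that a point which is optimal in each variable separately is a joint maximum of the marginal likelihood, and FML is accordingly described as reaching a local maximum \cite{tf}. However, $L$ can have saddle points that are optimal in each variable. Existing saddle avoidance theorems for coordinate methods \cite{lee,chen} concern unconstrained gradient steps with a random starting point or random step sizes. They do not apply to FML, whose start is deterministic and whose steps are exact, truncated at zero and not invertible.

We prove the following.
\begin{itemize}
\item For every $\Phi$ and $y$, the cyclic, greedy and randomized forms of FML converge to a stationary point. For every $\Phi$ and almost every $y$, the rate is linear (Theorem \ref{rate}). No rank, incoherence or complementarity assumption is needed.
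\item On a nonempty open set of pairs $(\Phi,y)$, greedy FML started from the empty model converges to a saddle point (Theorem \ref{greedy}). Small perturbations of the data therefore cannot repair the claim of local optimality.
\item Randomized FML started from the empty model converges almost surely to a strict local minimizer of $L$. This holds for almost every $(\Phi,y)$, and also for every $\Phi$ of full column rank and almost every $y$ (Theorem \ref{random}).
\end{itemize}

The passage from sufficient decrease and a {\L}ojasiewicz inequality to convergence, with a linear rate when the exponent is $1/2$, is standard \cite{abs,lipong}. It was applied to exact coordinate descent for MCP and SCAD regression in \cite{jiao}. There the objective is piecewise quadratic, whereas here the exponent can exceed $1/2$ and has to be determined separately. To our knowledge, the generic exponent and the two results on saddle points are new.

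Section 2 contains the algorithm, the three theorems and their proofs. Section 3 lists what remains open.

\section{Convergence analysis of FML}

\subsection{Fast marginal likelihood maximization}
The function $L$ is analytic on the open set where $C\succ0$, which contains the orthant $\R^p_+$. With $S=\Phi^TC^{-1}\Phi$ and $Q=\Phi^TC^{-1}y$,
\begin{equation}\label{der}
\partial_iL=S_{ii}-Q_i^2,\qquad \partial_i\partial_jL=S_{ij}(2Q_iQ_j-S_{ij}).
\end{equation}
Fix $\gamma\ge0$, and let $s_i>0$ and $q_i$ be the values of $S_{ii}$ and $Q_i$ after $\gamma_i$ is set to zero. By the rank-one update formulas, $L$ depends on $t=\gamma_i$, up to a constant, as
\begin{equation}\label{oned}
-\log v+\frac{q_i^2}{s_i}\,v,\qquad v=\frac1{1+ts_i}.
\end{equation}
This is strictly convex in $v>0$, so the unique minimizer over $t\ge0$ is \cite{faul}
\begin{equation}\label{update}
t_i(\gamma)=\max\Big\{0,\ \frac{q_i^2-s_i}{s_i^2}\Big\}.
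\end{equation}
The \emph{gain} $\Delta_i(\gamma)$ is the decrease of $L$ when $\gamma_i$ is replaced by $t_i(\gamma)$. We write $\Delta=\max_i\Delta_i$. These functions are continuous on $\R^p_+$.

\begin{algorithm}[H]\caption{FML}
\begin{algorithmic}
\State Input: $\Phi$, $y$ and $\gamma^0\ge0$ (the empty model is $\gamma^0=0$)
\For{$k=0,1,2,\dots$}
\State Select an index $i_k$
\State Obtain $\gamma^{k+1}$ from $\gamma^k$ by replacing entry $i_k$ with $t_{i_k}(\gamma^k)$
\EndFor
\end{algorithmic}
\end{algorithm}

We consider three selection rules.
\begin{itemize}
\item \emph{Cyclic:} the indices $1,\dots,p$ are repeated in order.
\item \emph{Greedy:} $i_k$ maximizes $\Delta_i(\gamma^k)$, with ties broken arbitrarily.
\item \emph{Randomized:} for some $\pi>0$ and every $k\ge1$, each index is selected with conditional probability at least $\pi$ given the past.
\end{itemize}
Uniform sampling is a randomized rule. So is greedy selection mixed with an arbitrarily small fixed proportion of uniform sampling.

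\subsection{Preliminaries and the {\L}ojasiewicz exponent}
For an index set $A$, let $\R^A$ be the space of vectors supported in $A$, and let $\nabla_A$ be the gradient in these variables.

\begin{Definition}
A point $\gamma\ge0$ is \emph{stationary} if $\partial_iL(\gamma)\ge0$ and $\gamma_i\partial_iL(\gamma)=0$ for all $i$. A point $\gamma\in\R^A$ with $C(\gamma)\succ0$ is \emph{critical on $A$} if $\nabla_AL(\gamma)=0$. It is \emph{nondegenerate} if, in addition, $\nabla_A^2L(\gamma)$ is invertible.
\end{Definition}
By the convexity of \eqref{oned}, $\gamma$ is stationary if and only if $\Delta(\gamma)=0$. We use two classical results.
\begin{itemize}
\item \emph{Gradient inequality} \cite{loj}. If $f$ is real analytic near $\bar x$, there are $\alpha\in[1/2,1)$ and $c>0$ with $|f(x)-f(\bar x)|^\alpha\le c\|\nabla f(x)\|$ near $\bar x$. By Taylor's formula, $\alpha=1/2$ works if $\nabla f(\bar x)\ne0$ or $\nabla^2f(\bar x)$ is invertible.
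\item \emph{Parametric transversality} \cite{gp}. If $0$ is a regular value of a smooth map $(x,y)\mapsto E(x,y)$, then it is a regular value of $E(\cdot,y)$ for almost every $y$.
\end{itemize}

\begin{Proposition}\label{morse}
Fix $\Phi$. For almost every $y$ the following holds. If the matrices $\phi_i\phi_i^T$, $i\in B$, are linearly independent, then every critical point on $B$ is nondegenerate.
\end{Proposition}
\begin{proof}
Let $E(\gamma,y)=\nabla_BL$, for $\gamma\in\R^B$ with $C(\gamma)\succ0$. The substitution $y=C(\gamma)u$ is a diffeomorphism in $(\gamma,u)$, and it turns $E_i$ into $S_{ii}(\gamma)-(\phi_i^Tu)^2$. At fixed $u$, the Jacobian in $\gamma$ is $-(S_{ij}^2)_{i,j\in B}$. This is minus the Gram matrix of the independent matrices $C^{-1/2}\phi_i\phi_i^TC^{-1/2}$, so it is invertible. Hence $E$ is a submersion. Apply parametric transversality to each of the finitely many sets $B$.
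\end{proof}

\begin{Proposition}\label{exponent}
For every nonempty compact $\mathcal B\subset\R^p_+$ there are a finite set $\Lambda\subset\R$, $\alpha\in[1/2,1)$ and $c>0$ such that
\begin{equation}\label{kl}
\dist(L(\gamma),\Lambda)^\alpha\le c\,\|\nabla_{\supp\gamma}L(\gamma)\|\qquad(\gamma\in\mathcal B).
\end{equation}
For every $\Phi$ and every $y$ as in Proposition \ref{morse}, one can take $\alpha=1/2$.
\end{Proposition}
\begin{proof}
Let $\bar\gamma\in\mathcal B$. The support $A$ of any nearby point contains $\supp\bar\gamma$. Apply the gradient inequality at $\bar\gamma$ to the restriction of $L$ to each such $\R^A$. This gives a neighborhood of $\bar\gamma$ in which $|L(\gamma)-L(\bar\gamma)|\le1$ and
\[
|L(\gamma)-L(\bar\gamma)|^\alpha\le c\|\nabla_{\supp\gamma}L(\gamma)\|.
\]
Cover $\mathcal B$ by finitely many such neighborhoods. Take the largest $\alpha$ and $c$, and let $\Lambda$ consist of the values of $L$ at the centers.

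For the last assertion, choose $B\subset A$ indexing a basis of the span of $\{\phi_i\phi_i^T:i\in A\}$. There is a linear map $\Pi:\R^A\to\R^B$ with $C(\Pi\gamma)=C(\gamma)$. By Proposition \ref{morse}, the restriction of $L$ to $\R^B$ has exponent $1/2$ at $\Pi\bar\gamma$. Since $L$ and $\nabla L$ depend on $\gamma$ only through $C$, the inequality carries over to $\R^A$.
\end{proof}

We also record a convenient form of $L$. Let $\gamma\in\R^A_+$ and $K\subset A$. Suppose the columns of $\Phi_K$ are linearly independent and orthogonal to those of $\Phi_{A\setminus K}$. Put
\[
G=\Phi_K^T\Phi_K,\qquad b=G^{-1}\Phi_K^Ty,\qquad M=G^{-1}+\diag(\gamma_K).
\]
From $C\Phi_K=\Phi_KMG$ we obtain $S_{KK}=M^{-1}$ and $Q_K=M^{-1}b$. The off-diagonal entries of $M$ are fixed, so we regard $M$ as a function of its diagonal $m$. By \eqref{der}, up to terms independent of $\gamma_K$, $L$ equals
\begin{equation}\label{block}
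F_b(m)=\log\det M+b^TM^{-1}b.
\end{equation}

The exceptional set in Proposition \ref{exponent} is needed. Take $n=p=2$, let $G^{-1}$ have diagonal entries $3/2$ and off-diagonal entries $1$, and let $b_1=b_2=1+\sqrt2$. On the line $m_1=m_2=t$, both partial derivatives of $F_b$ equal $(t-1-\sqrt2)^2/((t-1)(t+1)^2)$. This forces $\alpha\ge2/3$.

\subsection{Linear convergence rate}
Since $L(\gamma)\ge\log(1+\gamma_i\|\phi_i\|^2)$ for every $i$, the set $\mathcal K=\{\gamma\ge0:L(\gamma)\le L(\gamma^0)\}$ is compact. It contains all iterates. Choose $a$ with $\mathcal K\subset[0,a]^p$ and put $\mathcal B=[0,a+1]^p$. Let $\ell>0$ bound both $\|\nabla L\|$ and $\|\nabla^2L\|$ on $\mathcal B$, and take $\Lambda,\alpha$ from Proposition \ref{exponent}. The constants $\theta,c_1,c_2,\dots$ below are positive and depend only on $\Phi$, $y$ and $\gamma^0$.

\begin{Theorem}\label{rate}
Let $\Phi$, $y$ and $\gamma^0\ge0$ be arbitrary, and run FML with any of the three rules.
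\begin{enumerate}[(a)]
\item On $\mathcal K$ we have $\Delta_i(\gamma)\ge\theta\,(t_i(\gamma)-\gamma_i)^2$.
\item On $\mathcal K$ we have $\dist(L(\gamma),\Lambda)^{2\alpha}\le c_1\Delta(\gamma)$.
\item For $k\ge1$, the inequality $L(\gamma^k)-L(\gamma^{k+p})\ge c_2\Delta(\gamma^k)$ holds under the cyclic and greedy rules. Under a randomized rule it holds with conditional probability at least $\pi$.
\item $\sum_k\|\gamma^{k+1}-\gamma^k\|<\infty$, and $\gamma^k$ converges to a stationary point $\gamma^*$.
\item If $y$ lies outside a null set that depends only on $\Phi$, then $\|\gamma^k-\gamma^*\|=O(\nu^k)$ for some $\nu<1$.
\end{enumerate}
Under a randomized rule, (d) and (e) hold almost surely.
\end{Theorem}

\begin{proof}
(a) The function \eqref{oned} has second derivative $v^{-2}\ge1$ on $(0,1]$. If $v$ and $v'$ correspond to $\gamma_i$ and $t_i(\gamma)$, then
\[
\Delta_i\ge\tfrac12(v-v')^2=\tfrac12(s_ivv')^2(t_i(\gamma)-\gamma_i)^2.
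\]
The factor $s_ivv'$ is positive and continuous on the compact set $\mathcal K$.

(b) Let $g=\nabla L(\gamma)$ and $Z=\{i:\ell\gamma_i\le g_i\}$. For $i\in Z$, setting $\gamma_i$ to zero shows that
\[
\Delta\ge g_i\gamma_i-\tfrac\ell2\gamma_i^2\ge\tfrac12g_i\gamma_i\ge\tfrac\ell2\gamma_i^2.
\]
For $i\notin Z$, the step $-g_i/\ell$ in coordinate $i$ stays in $\mathcal B$, so $\Delta\ge g_i^2/(2\ell)$. Let $\hat\gamma$ be $\gamma$ with the entries in $Z$ set to zero. Then $\|\gamma-\hat\gamma\|^2\le2p\Delta/\ell$, and
\[
|L(\gamma)-L(\hat\gamma)|\le3p\Delta,\qquad
\|\nabla_{\supp\hat\gamma}L(\hat\gamma)\|\le2\sqrt{2p\ell\Delta}.
\]
Applying \eqref{kl} at $\hat\gamma$ gives $\dist(L(\gamma),\Lambda)=O(\Delta+\Delta^{1/(2\alpha)})$. This proves (b), because $\Delta$ is bounded and $2\alpha\ge1$.

(c) If $i_k$ has the largest gain, the inequality holds for any $c_2\le1$. This covers the greedy and randomized rules.

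For the cyclic rule, put $\gamma=\gamma^k$ and $D=L(\gamma^k)-L(\gamma^{k+p})$. Fix $i$, and let $\gamma'$ be the iterate just before the next update of $i$. Then $\gamma'_i=\gamma_i$, and $\|\gamma-\gamma'\|^2\le D/\theta$ by (a). With $d=t_i(\gamma)-\gamma_i$,
\begin{align*}
\Delta_i(\gamma)&=L(\gamma)-L(\gamma+de_i)\\
&\le L(\gamma')-L(\gamma'+de_i)+\ell|d|\,\|\gamma-\gamma'\|
\le D+\frac\ell\theta\sqrt{\Delta_i(\gamma)D}.
\end{align*}
Hence $\Delta_i(\gamma)\le(2+\ell^2/\theta^2)D$.

(d) Group the steps into rounds of length $p$. For $j\ge1$ write
\[
L_j=L(\gamma^{jp}),\quad D_j=L_j-L_{j+1},\quad \delta_j=\Delta(\gamma^{jp}),\quad d_j=\dist(L_j,\Lambda).
\]
Call round $j$ \emph{good} if $D_j\ge c_2\delta_j$. For the cyclic and greedy rules all rounds are good, and we set $\pi=1$. Define
\[
\psi_j=\int_0^{L_j}\dist(u,\Lambda)^{-\alpha}\,du .
\]
These numbers are finite, nonnegative and nonincreasing. If $D_j>0$, then $\psi_j-\psi_{j+1}\ge D_j(d_j+D_j)^{-\alpha}$. In a good round, (b) and the boundedness of $D_j$ give $(d_j+D_j)^\alpha\le c_3\sqrt{D_j}$. Therefore, in a good round,
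\begin{equation}\label{good}
\sqrt{c_2\delta_j}\le\sqrt{D_j}\le c_3(\psi_j-\psi_{j+1}).
\end{equation}
By (c), $\pi\,\mathbb E\sqrt{c_2\delta_j}\le c_3\,\mathbb E(\psi_j-\psi_{j+1})$. Summing over $j$ shows that $\sum_j\sqrt{\delta_j}<\infty$ almost surely.

Good rounds satisfy \eqref{good}, and the other rounds satisfy $D_j<c_2\delta_j$. Thus $\sum_j\sqrt{D_j}<\infty$. By (a), the path length in round $j$ is at most $\sqrt{pD_j/\theta}$. So the sequence has finite length, and its limit satisfies $\Delta(\gamma^*)=\lim\delta_j=0$.

(e) By Proposition \ref{exponent} we may take $\alpha=1/2$. Part (b) shows that $L^*=L(\gamma^*)$ lies in the finite set $\Lambda$, so $d_j=L_j-L^*$ for large $j$. Every sufficiently late good round therefore satisfies
\[
L_{j+1}-L^*\le(1-c_4)(L_j-L^*),\qquad c_4=\min\{1/2,\ c_2/c_1\}.
\]
By (c) and the strong law for bounded martingale differences, good rounds almost surely have lower density at least $\pi$. Hence $L(\gamma^k)-L^*$ decays geometrically. By (a), so does $\|\gamma^{k+1}-\gamma^k\|$, and summing the tail proves (e).
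\end{proof}

\subsection{Greedy selection can converge to a saddle point}

\begin{Theorem}\label{greedy}
There is a nonempty open set of pairs $(\Phi,y)\in\R^{4\times4}\times\R^4$ on which greedy FML, started at $\gamma^0=0$ and with any tie breaking, converges linearly to a point $\gamma^*>0$ where $\nabla^2L$ is invertible and has a negative eigenvalue. In particular, $\gamma^*$ is not a local maximum of the marginal likelihood.
\end{Theorem}

In the construction, two coordinates compete to be updated first. The loser is updated second and then takes the longer step. This reverses the imbalance between them and keeps the unstable direction under control.

\begin{proof}
\emph{Step 1: a quadratic model.} Let
\[
H=\frac1{20}\begin{pmatrix}20&-1&-18&3\\-1&20&3&-18\\-18&3&20&0\\3&-18&0&20\end{pmatrix}.
\]
This matrix is invariant under the simultaneous exchange $1\leftrightarrow2$, $3\leftrightarrow4$. On symmetric and antisymmetric vectors it acts, respectively, as
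\[
\begin{pmatrix}0.95&-0.75\\-0.75&1\end{pmatrix}\quad\text{and}\quad
\begin{pmatrix}1.05&-1.05\\-1.05&1\end{pmatrix}.
\]
The determinants are $0.3875$ and $-0.0525$, so $H$ is invertible and indefinite.

For the function $\frac12x^THx$, put $g=-Hx$. Minimizing over coordinate $i$ adds $g_i$ to $x_i$, gains $g_i^2/2$, and replaces $g$ by $g-g_iHe_i$. Starting from $g=(1+\tau,1-\tau,0,0)$, the updates $1,2,4,3$ give the following exact values.
\begin{center}\footnotesize\setlength{\tabcolsep}{3pt}
\begin{tabular}{c|cccc}
update&$g_1$&$g_2$&$g_3$&$g_4$\\\hline
1&$0$&$1.05-.95\tau$&$.9+.9\tau$&$-.15-.15\tau$\\
2&$.0525-.0475\tau$&$0$&$.7425+1.0425\tau$&$.795-1.005\tau$\\
4&$-.06675+.10325\tau$&$.7155-.9045\tau$&$.7425+1.0425\tau$&$0$\\
3&$.6015+1.0415\tau$&$.604125-1.060875\tau$&$0$&$0$
\end{tabular}
\end{center}
The last row equals $z'(1+\tau',1-\tau',0,0)$, where
\[
z'=0.6028125-0.0096875\,\tau,\qquad z'\tau'=1.0511875\,\tau-0.0013125.
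\]
If $-10^{-4}\le\tau\le0.0025$, then $0.602<z'<0.603$ and $|z'\tau'|<0.00142$. Hence $|\tau'|<0.0024$.

For $\delta>0$ define the cone
\[
\mathcal C=\{z(1+\tau,\,1-\tau,\,\delta_3,\,\delta_4):\ z>0,\ |\tau|\le0.0025,\ |\delta_3|,|\delta_4|\le\delta\}.
\]
By the table and continuity, we can fix $\delta$ so small that, for every $g\in\mathcal C$ with $\tau\ge-10^{-4}$, the updates $1,2,4,3$ have two properties.
\begin{itemize}
\item[(P1)] Before each update, the entry about to be updated exceeds $0.7z$. It exceeds the absolute value of every other entry by at least $0.02z$, except for $g_2$ before the first update.
\item[(P2)] The final vector is $z'(1+\tau',1-\tau',0,0)$, with $0.6z<z'<0.61z$ and $|\tau'|<0.0024$.
\end{itemize}
The two zeros in (P2) are exact because $H_{34}=0$. By symmetry, the same properties hold for the updates $2,1,3,4$ when $\tau\le10^{-4}$, with $g_1$ as the exception in (P1).

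\emph{Step 2: an SBL problem with Hessian $H$.} Set $R_{ij}=1-\sqrt{1-H_{ij}}$. The matrix $R$ has unit diagonal, and the absolute off-diagonal entries in each row sum to less than $1/2$. Thus $R\succ0$. For small $\eta>0$ define
\[
\bar\gamma=\eta(4,4,3,3)^T,\qquad \bar\Phi=(R^{-1}-\diag\bar\gamma)^{-1/2},\qquad \bar y=\bar\Phi R^{-1}\mathbf 1 .
\]
For these data, \eqref{block} holds with $b=R^{-1}\mathbf 1$ and $M=R^{-1}+\diag(\gamma-\bar\gamma)$. Up to a constant, $L$ is therefore a function of $\gamma-\bar\gamma$ that does not depend on $\eta$. At $\bar\gamma$ we have $S=R$ and $Q=\mathbf 1$. By \eqref{der}, the gradient vanishes there and the Hessian has entries $2R_{ij}-R_{ij}^2=H_{ij}$. Moreover, $H\bar\gamma=1.55\eta(1,1,0,0)^T$ lies in the interior of $\mathcal C$.

\emph{Step 3: stability.} Given $\varepsilon>0$, choose $r>0$, independent of $\eta$, such that $C\succ0$ and $\|\nabla^2L-H\|\le\varepsilon/2$ on the closed ball of radius $2r$ about $\bar\gamma$. Next take $\eta$ sufficiently small relative to $r$. By the implicit function theorem, all data close enough to $(\bar\Phi,\bar y)$ have a critical point $\gamma^*>0$ such that
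\[
\|\gamma^*\|\le8\eta,\qquad H\gamma^*\in\mathcal C,\qquad \|\nabla^2L(\gamma)-H\|\le\varepsilon\ \text{ for }\|\gamma-\gamma^*\|\le r .
\]
Fix such data and put $g=-H(\gamma-\gamma^*)$. The starting point $\gamma^0=0$ has $g\in\mathcal C$.

As long as $\gamma\ge0$ and $\|g\|=O(\eta)$, Taylor's formula shows that $L$ has a critical point along coordinate $i$ at displacement $g_i+O(\varepsilon\|g\|)$. Moving there decreases $L$ by $g_i^2/2+O(\varepsilon\|g\|^2)$. The implied constants are absolute. By \eqref{oned}, this point is the minimizer along that coordinate when the constraint $\gamma_i\ge0$ is ignored. The constraint can only reduce a gain, and it has no effect when the displacement is positive.

Now take $\varepsilon$ small, and suppose $g\in\mathcal C$. The greedy rule selects index $1$ or $2$. Since $\Delta_1-\Delta_2=2\tau z^2+O(\varepsilon z^2)$, it can select $1$ only if $\tau\ge-10^{-4}$, and $2$ only if $\tau\le10^{-4}$. By (P1), it then completes the sequence $1,2,4,3$ or $2,1,3,4$, respectively, and all four displacements are positive. The resulting vector differs from the one in (P2) by $O(\varepsilon z)$. If $\varepsilon$ was chosen small enough in terms of $\delta$, this vector lies in $\mathcal C$ and has scale at most $0.62z$.

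By induction, $g\to0$ geometrically, so $\gamma^k\to\gamma^*$ linearly. For small $\varepsilon$, $\nabla^2L(\gamma^*)$ is invertible and indefinite, as $H$ is.
\end{proof}

\subsection{Randomized selection finds a local optimum}

\begin{Theorem}\label{random}
Consider either of the following settings.
\begin{enumerate}[(i)]
\item $\Phi$ is fixed with full column rank, and the data are $\zeta=y$.
\item $n\ge2$, $p$ is arbitrary, and the data are $\zeta=(\Phi,y)$.
\end{enumerate}
For almost every $\zeta$, FML with $\gamma^0=0$ and any randomized rule converges almost surely, at a linear rate, to a strict local minimizer of \eqref{sbl}.
\end{Theorem}

Setting (i) includes every positive definite kernel matrix. Setting (ii) includes overcomplete random dictionaries that have a density.

The proof has three ingredients: stationary points are regular, saddles are not reached in finitely many steps, and from near a saddle some short sequence of updates goes below it. The \emph{graph} of a symmetric matrix joins $i\ne j$ when the $(i,j)$ entry is nonzero. The \emph{blocks} of an index set $A$ are the connected components of the graph of $\Phi_A^T\Phi_A$.

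We use the following observation twice. By the analytic implicit function theorem, the nondegenerate critical points with support $A$ and positive entries on $A$ lie on countably many analytic \emph{branches} $\gamma^*(\zeta)$. Each branch is defined on an open ball of data and is locally the only critical point on $A$. An analytic function on a ball either vanishes identically or is nonzero almost everywhere.

\begin{Proposition}\label{regular}
In either setting, for almost every $\zeta$, every stationary point $\gamma^*$ is nondegenerate on $A=\supp\gamma^*$ and satisfies $\partial_jL(\gamma^*)>0$ for all $j\notin A$.
\end{Proposition}
\begin{proof}
Write $\partial_jL=\phi_j^TW\phi_j$, where $W=C^{-1}-C^{-1}yy^TC^{-1}$. Note that $W\ne0$ if $n\ge2$.

In setting (i), the matrices $\phi_i\phi_i^T$ are linearly independent. In setting (ii), for almost every $\Phi$, any $n(n+1)/2$ or fewer of them are independent. Those with $i\in A$ are orthogonal to $W$, so there are fewer than $n(n+1)/2$ of them. Nondegeneracy now follows from Proposition \ref{morse} and Fubini's theorem.

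It remains to show that, for $j\notin A$, $\partial_jL$ does not vanish identically along a branch. In setting (ii), vary $\phi_j$; this changes neither $\gamma^*$ nor $W$. In setting (i), choose $u$ with $\Phi_A^Tu=0$ and $\phi_j^Tu\ne0$, and replace $y$ by $y+tu$. Since $C^{-1}u=u$, the point $\gamma^*$ stays critical on $A$ and $S_{jj}$ is unchanged, while $Q_j$ changes by $t\phi_j^Tu$.
\end{proof}

\begin{Proposition}\label{nohit}
In either setting, the following holds for almost every $\zeta$. Let $\gamma^*$ be stationary, and let $K$ be a block of $A=\supp\gamma^*$ with $|K|\ge2$. Then no finite sequence of updates started at $0$ produces a point that agrees with $\gamma^*$ on $K$.
\end{Proposition}
\begin{proof}
By \eqref{update}, a finite run is a list of instructions of the form $\gamma_i\gets0$ or $\gamma_i\gets(q_i^2-s_i)/s_i^2$. There are countably many such lists. Executed without regard to signs, each list defines a rational function $\rho(\zeta)$. Suppose the assertion fails. By Proposition \ref{regular} and the observation above, there are then a list, a branch and an open ball of data on which all instructions are well defined and
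\begin{equation}\label{hit}
\rho_K(\zeta)=\gamma^*_K(\zeta).
\end{equation}
Fix a point of this ball, with critical point $\gamma^*$ and covariance $C=C(\gamma^*)$.

\emph{Setting (ii).} For almost every $\Phi$ no two columns are orthogonal, so we may assume $K=A$. We deform the data until all columns are parallel, keeping $\gamma^*$ critical.

Let $f_i=C^{-1/2}\phi_i$, and write $C^{-1/2}y=\sqrt{1+\kappa}\,e$ with $\|e\|=1$. Put $a_i=f_i^Te$ for $i\in A$, and $a_i=1$ for $i\notin A$. Criticality says that $(1+\kappa)a_i^2=\|f_i\|^2$ for $i\in A$. Hence $\kappa\ge0$ and all $a_i$ are nonzero. For $0\le t\le1$ define
\begin{gather*}
f_i(t)=tf_i+(1-t)a_ie,\qquad h(t)=\sqrt{1+\kappa t^2}\,e,\\
N_t=I-\sum_{i\in A}\gamma_i^*f_i(t)f_i(t)^T.
\end{gather*}
With $T_t=ee^T+t(I-ee^T)$ we have $N_t=I-T_t^2+T_tC^{-1}T_t\succ0$. Let $\zeta(t)$ be the data with columns $N_t^{-1/2}f_i(t)$ and response $N_t^{-1/2}h(t)$. Then $\zeta(1)$ is the original data.

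For the data $\zeta(t)$, the covariance at $\gamma^*$ is $N_t^{-1}$. Thus, for $i\in A$,
\[
S_{ii}=\|f_i(t)\|^2=a_i^2(1+\kappa t^2)=(f_i(t)^Th(t))^2=Q_i^2 .
\]
So $\gamma^*$ is critical on $A$ for every $t$. By local uniqueness and \eqref{hit}, $\rho_A(\zeta(t))=\gamma_A^*$ for $t$ near $1$.

At a general point $\gamma$, with $U=N_t+\sum_{j\ne i}\gamma_jf_j(t)f_j(t)^T$, we have
\[
s_i=f_i(t)^TU^{-1}f_i(t),\qquad q_i^2=(1+\kappa t^2)\big(f_i(t)^TU^{-1}e\big)^2 .
\]
Hence $\rho_A(\zeta(t))$ is rational in $t$. It therefore equals $\gamma_A^*$ at every $t$ for which the instructions are well defined.

At $t=0$ we have $f_i(0)=a_ie$ and $N_0e=\beta e$, where $\beta=e^TC^{-1}e>0$. The second type of instruction becomes
\[
\gamma_i\gets a_i^{-2}\Big(1-\beta-\sum_{j\ne i}a_j^2\gamma_j\Big).
\]
By induction, all instructions are well defined, and every state is either $0$ or $(1-\beta)a_i^{-2}e_i$ for some $i$. So $\rho(\zeta(0))$ has at most one nonzero entry. This contradicts $|A|\ge2$.

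\emph{Setting (i).} We use the variables $m,b$ of \eqref{block}, so that $S_{ii}=(M^{-1})_{ii}$ and $b=MQ$, with all indices in $K$. Vary $y$ only in directions from the span of $\Phi_K$. This does not affect the equations for the other blocks. Then \eqref{hit} says that the branch satisfies $m_i=P_i(b)/P_0(b)$ for polynomials $P_i$ and $P_0\not\equiv0$.

Let $m^*$ correspond to $\gamma^*$. Every $m$ near $m^*$ is critical for the data $b=MQ$, where $Q_i=\pm\sqrt{S_{ii}(m)}$ has the same sign as at $m^*$. By local uniqueness,
\begin{equation}\label{ident}
P_i(MQ)=m_iP_0(MQ)\qquad(i\in K)
\end{equation}
near $m^*$. We show that \eqref{ident} extends to all $M\succ0$ and all choices of signs.

The graph of $M$ is that of $G^{-1}$, which is connected because the graph of $G$ is. For every connected $J\subset K$, the principal minor $\det M_J$ is an irreducible polynomial in $m$. Indeed, it has degree one in each of its variables, so a factorization would split $J$ into two nonempty parts. For $i,j$ in different parts, $\partial_i\partial_j\log\det M_J=-((M_J^{-1})_{ij})^2$ would vanish. Then $M_J$ would be block diagonal, which is impossible.

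Now $S_{ii}=\det M_{K\setminus\{i\}}/\det M_K$. The numerator is the product of the irreducible polynomials $\det M_J$ over the components $J$ of $K\setminus\{i\}$. Such a $J$ determines $i$, which is its only neighbor outside $J$. Consequently, no nonempty product of distinct $S_{ii}$ is a square in the field $\R(m)$. By Kummer theory \cite[Ch.~VI, \S8]{lang}, this implies that the $2^{|K|}$ products $\prod_{i\in J}Q_i$, $J\subset K$, are linearly independent over $\R(m)$.

Expand the difference of the two sides of \eqref{ident} in these products, using $Q_i^2=S_{ii}$. Every coefficient must vanish identically, which proves the extension. It follows that, whenever $P_0(b)\ne0$, the function $F_b$ has at most one critical point in $\{m:M\succ0\}$.

To contradict this, we find an open set of $b$ with two critical points. Relabel so that $\beta=M_{12}\ne0$, and take $b_1=\sqrt{6|\beta|}$ and $b_2=\operatorname{sgn}(\beta)b_1$. If $|K|=2$, substitution shows that both $m_1=m_2=2|\beta|$ and $m_1=m_2=3|\beta|$ are critical. By \eqref{der}, the ratios of the off-diagonal to the diagonal Hessian entries are $-5/4$ and $-7/9$. So both points are nondegenerate.

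If $|K|>2$, put $b_j=1/\varepsilon$ and $m_j=\tilde m_j/\varepsilon^2$ for $j\ge3$. Multiply these rows and columns of $M$, and these entries of $b$, by $\varepsilon$; this changes $F_b$ only by a constant. The resulting function is analytic at $\varepsilon=0$. There it equals the two-variable function plus $\sum_{j\ge3}(\log\tilde m_j+1/\tilde m_j)$, and each added term has a nondegenerate minimum at $1$. Thus two nondegenerate critical points exist for small $\varepsilon>0$.

In both cases the two critical points persist on an open set of $b$. That set contains points with $P_0(b)\ne0$, which is the desired contradiction.
\end{proof}

\begin{Proposition}\label{escape}
Let $H$ be symmetric, invertible and indefinite, with positive diagonal and connected graph. Put $\mathcal P_ix=x-(Hx)_ie_i/H_{ii}$ and $\omega(x)=x^THx$. There is a finite family of products of the $\mathcal P_i$ such that every $x\ne0$ satisfies $\omega(\mathcal Px)<-\|x\|^2$ for some product $\mathcal P$ in the family.
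\end{Proposition}
\begin{proof}
We have $\omega(\mathcal P_ix)=\omega(x)-(Hx)_i^2/H_{ii}$. Since $H$ is invertible, there is $c>0$ with
\begin{equation}\label{drop}
\min_i\omega(\mathcal P_ix)\le\omega(x)-c\|x\|^2 .
\end{equation}
Let $V$ be the set of vectors whose orbit under all finite products is bounded. It is a subspace invariant under every $\mathcal P_i$. If $\omega(x)<0$, repeated use of \eqref{drop} drives $\omega$ to $-\infty$, so $x\notin V$. Thus $V$ is a proper subspace.

Suppose $V$ contains some $x\ne0$. Then $(Hx)_i\ne0$ for some $i$, and $x-\mathcal P_ix\in V$ gives $e_i\in V$. Likewise, $e_i\in V$ and $H_{ij}\ne0$ give $e_j\in V$. By connectedness, $V$ is the whole space, a contradiction. Hence $V=\{0\}$.

The orbit of a unit vector $x$ therefore contains a point $x'$ with $c\|x'\|^2>\omega(x)+1$. Since $\omega(x')\le\omega(x)$, one more step gives $\omega<-1$ by \eqref{drop}. The same product works in a neighborhood of $x$. Compactness of the unit sphere and homogeneity finish the proof.
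\end{proof}

\begin{proof}[Proof of Theorem \ref{random}]
Fix data for which Propositions \ref{morse}, \ref{regular} and \ref{nohit} hold. By Theorem \ref{rate}, the iterates almost surely converge linearly to a stationary point. By Proposition \ref{regular}, there are only countably many stationary points. Let $\gamma^*$ be one of them, with support $A$, and let $H=\nabla_A^2L(\gamma^*)$.

If $A$ is empty or $H\succ0$, then $\gamma^*$ is a strict local minimizer, because $\partial_jL(\gamma^*)>0$ for $j\notin A$. It suffices to show that in the remaining case the event $\gamma^k\to\gamma^*$ has probability zero.

Restrict $S$ and $Q$, evaluated at $\gamma^*$, to $A$. Since $|S_{ij}|\le\sqrt{S_{ii}S_{jj}}=|Q_iQ_j|$, formula \eqref{der} shows that $H$ and $S$ have the same graph and that $H_{ii}=S_{ii}^2>0$. With $G_A=\Phi_A^T\Phi_A$ and $\Gamma=\diag(\gamma_A^*)$,
\[
S=(I+G_A\Gamma)^{-1}G_A,\qquad G_A=(I-S\Gamma)^{-1}S.
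\]
So the components of this graph are exactly the blocks of $A$. As $H$ is invertible but not positive definite, the submatrix $H_K$ of some block $K$ satisfies the assumptions of Proposition \ref{escape}. Necessarily $|K|\ge2$.

For small $x\in\R^A$ and $X=\diag(x)$, the Woodbury formula gives
\[
L(\gamma^*+x)-L(\gamma^*)=\log\det(I+XS)-Q^T(I+XS)^{-1}XQ.
\]
The right side is a sum over the blocks. Let $f(x_K)$ be the term belonging to $K$, so that
\[
f(x_K)=\tfrac12x_K^TH_Kx_K+O(\|x_K\|^3).
\]
Near $\gamma^*$ in $\R^A$, the update of an index $i\in K$ is not truncated and depends only on $x_K$. By the implicit function theorem, it has the form $x_K\mapsto\mathcal P_ix_K+O(\|x_K\|^2)$.

For $r>0$ define
\[
\mathcal U=\{\gamma^*+x:\ x\in\R^A,\ \|x\|<r,\ x_K\ne0,\ f(x_K)\ge0\}.
\]
Let $T$ be the greatest length of a product in Proposition \ref{escape}. If $r$ is small, then from each point of $\mathcal U$ some sequence of at most $T$ updates makes $f$ negative, and so leaves $\mathcal U$. A randomized rule follows that sequence with conditional probability at least $\pi^T$. Hence, for every $k_0\ge1$ and $j\ge1$, the probability of remaining in $\mathcal U$ from time $k_0$ to time $k_0+jT$ is at most $(1-\pi^T)^j$. Almost surely, the iterates do not eventually remain in $\mathcal U$.

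On the other hand, suppose that $\gamma^k\to\gamma^*$ and that every index is selected infinitely often, as it almost surely is. For $j\notin A$ we have $q_j^2<s_j$ near $\gamma^*$, so $\gamma_j^k=0$ for all large $k$. From then on, $f(\gamma_K^k-\gamma_K^*)$ is nonincreasing with limit zero, hence nonnegative. Proposition \ref{nohit} gives $\gamma_K^k\ne\gamma_K^*$ for all $k$. The iterates therefore eventually remain in $\mathcal U$. So convergence to $\gamma^*$ has probability zero.
\end{proof}

\section{Conclusion}
With the noise variance fixed, FML converges on every problem, and for every dictionary it converges linearly for almost every response. Whether the limit is a local maximum of the marginal likelihood depends on the selection rule. Greedy selection converges to a saddle point on an open set of problems. Mixing in any fixed positive proportion of uniform sampling removes this failure for almost all data. We have not determined whether the cyclic rule avoids saddle points for almost all data, and our results do not cover re-estimation of the noise variance.

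\begin{thebibliography}{99}

\bibitem{ament}
S.~Ament and C.~Gomes.
\newblock Sparse Bayesian learning via stepwise regression.
\newblock In {\em International Conference on Machine Learning}, 2021. arXiv:2106.06095.

\bibitem{abs}
H.~Attouch, J.~Bolte, and B.~F. Svaiter.
\newblock Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss--Seidel methods.
\newblock {\em Mathematical Programming}, 137:91--129, 2013.

\bibitem{chen}
Z.~Chen, Y.~Li, and J.~Lu.
\newblock On the global convergence of randomized coordinate gradient descent for nonconvex optimization.
\newblock {\em SIAM Journal on Optimization}, 33(2), 2023.

\bibitem{faul}
A.~C. Faul and M.~E. Tipping.
\newblock Analysis of sparse Bayesian learning.
\newblock In {\em Advances in Neural Information Processing Systems 14}, 2001.

\bibitem{gp}
V.~Guillemin and A.~Pollack.
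\newblock {\em Differential Topology}.
\newblock Prentice-Hall, 1974.

\bibitem{ji}
S.~Ji, Y.~Xue, and L.~Carin.
\newblock Bayesian compressive sensing.
\newblock {\em IEEE Transactions on Signal Processing}, 56(6):2346--2356, 2008.

\bibitem{jiao}
Y.~Jiao, D.~Li, M.~Liu, and X.~Lu.
\newblock Coordinate descent for MCP/SCAD penalized least squares converges linearly.
\newblock arXiv:2109.08850, 2021.

\bibitem{lang}
S.~Lang.
\newblock {\em Algebra}, revised third edition.
\newblock Springer, 2002.

\bibitem{lee}
J.~D. Lee, I.~Panageas, G.~Piliouras, M.~Simchowitz, M.~I. Jordan, and B.~Recht.
\newblock First-order methods almost always avoid strict saddle points.
\newblock {\em Mathematical Programming}, 176:311--337, 2019.

\bibitem{lipong}
G.~Li and T.~K. Pong.
\newblock Calculus of the exponent of Kurdyka--{\L}ojasiewicz inequality and its applications to linear convergence of first-order methods.
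\newblock {\em Foundations of Computational Mathematics}, 18:1199--1232, 2018.

\bibitem{loj}
S.~{\L}ojasiewicz.
\newblock {\em Ensembles semi-analytiques}.
\newblock IHES lecture notes, 1965.

\bibitem{ollila}
E.~Ollila, M.~Esfandiari, D.~P. Palomar, and X.~Wang.
\newblock Efficient SCA algorithms for sparse Bayesian learning.
\newblock arXiv:2610.34888, 2026.

\bibitem{tipping}
M.~E. Tipping.
\newblock Sparse Bayesian learning and the relevance vector machine.
\newblock {\em Journal of Machine Learning Research}, 1:211--244, 2001.

\bibitem{tf}
M.~E. Tipping and A.~C. Faul.
\newblock Fast marginal likelihood maximisation for sparse Bayesian models.
\newblock In {\em Ninth International Workshop on Artificial Intelligence and Statistics}, 2003.

\bibitem{tseng}
P.~Tseng.
\newblock Convergence of a block coordinate descent method for nondifferentiable minimization.
\newblock {\em Journal of Optimization Theory and Applications}, 109(3):475--494, 2001.

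\bibitem{wipfnag}
D.~Wipf and S.~Nagarajan.
\newblock A new view of automatic relevance determination.
\newblock In {\em Advances in Neural Information Processing Systems 20}, 2007.

\bibitem{wipfrao}
D.~P. Wipf and B.~D. Rao.
\newblock Sparse Bayesian learning for basis selection.
\newblock {\em IEEE Transactions on Signal Processing}, 52(8):2153--2164, 2004.

\bibitem{yu}
F.~Yu, L.~Shen, and G.~Song.
\newblock Hyperparameter estimation for sparse Bayesian learning models.
\newblock arXiv:2401.02544, 2024.

\end{thebibliography}
\end{document}
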